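\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\trace}{trace}

\title{A Short Proof of the Determinization Theorem\\ for Multi-Valued B\"uchi Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Droste and Lei showed that lattice-valued B\"uchi automata and lattice-valued deterministic Rabin automata accept the same languages, and used this to verify multi-valued $\omega$-regular properties. Their argument relies on McNaughton's theorem. We give a short proof from the definitions, valid for every bounded lattice and every finite alphabet, which includes McNaughton's theorem as the two-valued case. The deterministic automaton is a row of independent registers over a finite monoid $M$, and register $k$ restarts whenever its content $t$ satisfies $|Mt|\le k$. Its correctness follows from one comparison of cardinalities and one regrouping of an infinite word. Ramsey's theorem, K\"onig's lemma and the structure theory of semigroups are not used. The automaton is larger than the one obtained through Safra's construction. The verification theorem for finite multi-valued transition systems and the reduction to classical model checking are also proved.

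\medskip\noindent
\emph{Keywords:} Model checking, lattice-valued automaton, B\"uchi automaton, Rabin automaton, determinization, finite monoid.
\end{abstract}

\section{Introduction}

Automata on infinite words are a basic tool of model checking: a specification is turned into an automaton, and the automaton is run alongside the system. When the description of a system is incomplete or comes from conflicting sources, it is natural to let transitions and specifications take truth values in a lattice $l$. Automata of this kind were studied by Kupferman and Lustig \cite{KL}, by Droste, Kuich and Rahonis \cite{DKR}, and by Droste and Vogler \cite{DV}.

Li, Droste and Lei \cite{LDL} check a multi-valued system $TS$ against a property $P$ by testing the inclusion $Traces(TS)\subseteq P$ with a deterministic automaton for $P$. Their method reaches all multi-valued $\omega$-regular properties because of the following theorem \cite[Theorem 19]{LDL}: \emph{$l$-valued B\"uchi automata and $l$-valued deterministic Rabin automata have the same expressive power.} They work with distributive lattices, and their proof has three stages. The language is split into classical $\omega$-regular languages by means of join-irreducible elements. Each of these is determinized by McNaughton's theorem \cite{McN}. The resulting automata are then recombined by a product construction.

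The splitting is possible without distributivity \cite{DV}, and the difficulty lies in the middle stage. Indeed, for $l=\{0,1\}$ the theorem is McNaughton's theorem, so a complete proof has to be compared with the proofs of that result. These are of three main kinds. The first maintains trees of sets of states and recovers an accepting run by K\"onig's lemma \cite{Saf,Pit}. The second builds a semi-deterministic automaton and then follows a list of its runs, removing those that merge \cite{Fin}. The third starts from B\"uchi's finite congruence \cite{Buc} and uses Ramsey-type factorizations, an analysis of merging positions, or the structure theory of finite semigroups \cite{Tho,LPW,PP,Col,Boj}.

Our purpose is to give a simpler proof that assumes none of this theory. We keep only the routine first step of the third approach, which attaches a finite monoid $M$ to the automaton. From $M$ we build a deterministic automaton by a single update rule. Counting shows that any two suitable loops $v,v'$ at the same state satisfy $vv'=v$ in $M$. The loops of two infinite words can therefore be interleaved without changing the value of either word, and the theorem follows.

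This approach has two advantages. First, only one statement about the deterministic automaton needs proof, namely that words satisfying the same Rabin pair have the same value. The only infinite combinatorics involved is the pigeonhole principle. Second, this statement does not involve the lattice operations, so all truth values are handled at once and the splitting and recombining stages disappear.

Several ideas come from earlier work. The closest in strategy is the proof of Le Sa\"ec, Pin and Weil \cite{LPW}, who also arrange that loops satisfy strong identities. Regrouping an infinite product is the standard device for comparing conjugate linked pairs \cite{PP}. A tuple of restartable components, in which the least index that restarts determines the priority, appears in the work of Bohn and L\"oding \cite{BL}. What we believe to be new is the restart rule $|Mt|\le k$ and the resulting proof of Proposition~\ref{pro:loops}. We claim no novelty for the statement of the theorem, or for dropping distributivity.

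Section 2 fixes the definitions. Section 3 proves the determinization theorem, and Section 4 applies it to verification. Section 5 gives an example, and Section 6 compares the proof with earlier ones. Two standard translations are proved in the appendices.

\section{Multi-valued automata: some preliminaries}

Throughout, $l$ is a bounded lattice with least element $0$ and greatest element $1$, and $\Sigma$ is a finite alphabet. An \emph{mv-$\omega$-language} is a function $f:\Sigma^\omega\to l$. Every meet and join below involves only finitely many distinct elements, so $l$ need not be complete. For an infinite sequence $\rho$, we write $\Inf(\rho)$ for the set of terms that occur in it infinitely often. The two automaton models are those of \cite{LDL}.

\begin{definition}
An \emph{$l$-valued B\"uchi automaton} ($l$-VBA) is a tuple $\A=(Q,\Sigma,\delta,I,F)$ with $Q$ finite, $\delta:Q\times\Sigma\times Q\to l$ and $I,F:Q\to l$. A \emph{path} labelled by a finite or infinite word $\sigma_1\sigma_2\cdots$ is any sequence of states $\rho=q_0q_1\cdots$ with one step for each letter. Its \emph{weight} is $\wt(\rho)=\bigwedge_i\delta(q_i,\sigma_{i+1},q_{i+1})$. The language accepted by $\A$ is given by
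\[
L_\omega(\A)(w)=\bigvee_{\rho,J}\Big(I(q_0)\wedge\wt(\rho)\wedge\bigwedge_{j\in J}F(q_j)\Big),
\]
where $\rho=q_0q_1\cdots$ ranges over the paths labelled $w$ and $J$ over the infinite subsets of $\mathbb N$. Such languages are called \emph{mv-$\omega$-regular}.
\end{definition}

Every infinite $J$ has an infinite subset on which $q_j$ is constant, and shrinking $J$ can only increase the corresponding term. Hence
\begin{equation}\label{eq:buchi}
L_\omega(\A)(w)=\bigvee\{I(q_0)\wedge\wt(\rho)\wedge F(g)\mid \rho\text{ is labelled }w,\ g\in\Inf(\rho)\}.
\end{equation}

\begin{definition}
An \emph{$l$-valued deterministic Rabin automaton} ($l$-VDRA) is a tuple $\B=(X,\Sigma,\tau,\iota,\F)$ with $X$ finite, $\tau:X\times\Sigma\to X$, $\iota\in X$ and $\F:2^X\times2^X\to l$. A word $w\in\Sigma^\omega$ \emph{satisfies} the pair $(H,K)$ if the run on $w$ from $\iota$ visits $H$ finitely often and $K$ infinitely often. The language accepted by $\B$ is given by
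\[
L_\omega(\B)(w)=\bigvee\{\F(H,K)\mid w\text{ satisfies }(H,K)\}.
\]
\end{definition}

We pass from the first model to the second through the usual notion of strong recognition by a monoid \cite{PP}.

\begin{definition}\label{de:rec}
A monoid morphism $h:\Sigma^*\to M$ \emph{recognizes} $f:\Sigma^\omega\to l$ if
\[
f(u_0u_1u_2\cdots)=f(u'_0u'_1u'_2\cdots)
\]
whenever $u_i,u'_i$ are nonempty finite words with $h(u_i)=h(u'_i)$ for all $i$.
\end{definition}

\section{The determinization of multi-valued B\"uchi automata}

\begin{theorem}\label{th:main}
Let $l$ be a bounded lattice and $\Sigma$ a finite alphabet. For $f:\Sigma^\omega\to l$, the following are equivalent:

(1) $f$ is accepted by an $l$-VBA;

(2) $f$ is recognized by a morphism into a finite monoid;

(3) $f$ is accepted by an $l$-VDRA.
\end{theorem}

The implications $(1)\Rightarrow(2)$ and $(3)\Rightarrow(1)$ are routine. For the first, one records which paths a finite word labels. For the second, one guesses a Rabin pair. Appendices A and B give the details. This section proves $(2)\Rightarrow(3)$.

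\subsection{The register automaton}

Let $h:\Sigma^*\to M$ recognize $f$, where $M$ has $N$ elements and identity $e$. For $t\in M$ put $Mt=\{mt\mid m\in M\}$.

\begin{definition}\label{de:reg}
Let $X=M^{N+1}$ and $\iota=(e,\dots,e)$. The coordinates of a state $x=(x_0,\dots,x_N)$ are called \emph{registers}. Register $k$ is \emph{full} in $x$ if $|Mx_k|\le k$. The transition function is
\[
\tau(x,\sigma)_k=
\begin{cases}
h(\sigma),&\text{if register $k$ is full in $x$,}\\
x_k\,h(\sigma),&\text{otherwise.}
\end{cases}
\]
\end{definition}

Thus each register holds the image of the word read since it last restarted. Register $0$ is never full, so it holds the image of the whole input read so far. Register $N$ is always full.

Define the \emph{level} $\lambda(x)\in\{1,\dots,N\}$ to be the least index of a full register in $x$, and put
\[
H_x=\{y\in X\mid\lambda(y)<\lambda(x)\}.
\]
Our Rabin pairs will be the pairs $(H_x,\{x\})$. An \emph{$x$-loop} is a nonempty word that leads from $x$ back to $x$ without visiting $H_x$.

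\subsection{The correctness of the construction}

\begin{proposition}\label{pro:loops}
If $v$ and $v'$ are $x$-loops, then $h(vv')=h(v)$.
\end{proposition}

\begin{proof}
Put $k=\lambda(x)$, $c=x_{k-1}$ and $t=x_k$. Register $k-1$ is never full along an $x$-loop, so
\[
c\,h(v)=c=c\,h(v').
\]
Register $k$ restarts on the first letter of $v$, so its final content $t$ is the image of a suffix of $v$. Hence $h(v)\in Mt$, and $Mc=Mc\,h(v)\subseteq Mt$. On the other hand,
\[
|Mt|\le k\le|Mc|,
\]
because register $k$ is full in $x$ and register $k-1$ is not. Therefore $Mc=Mt$, and $h(v)=mc$ for some $m\in M$. Now $h(vv')=mc\,h(v')=mc=h(v)$.
\end{proof}

\begin{proposition}\label{pro:value}
If $w$ and $w'$ both satisfy $(H_x,\{x\})$, then $f(w)=f(w')$.
\end{proposition}

\begin{proof}
Cut both words at all sufficiently late visits to $x$. This gives $w=uv_1v_2\cdots$ and $w'=u'v'_1v'_2\cdots$, where $u,u'$ are nonempty words leading from $\iota$ to $x$, and all $v_i,v'_i$ are $x$-loops. Register $0$ shows that $h(uv_1)=x_0=h(u')$. Consider one word factorized in two ways:
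\[
z=u\,(v_1v'_1)(v_2v'_2)\cdots=(uv_1)(v'_1v_2)(v'_2v_3)\cdots.
\]
By Proposition~\ref{pro:loops} and Definition~\ref{de:rec}, the first factorization gives $f(z)=f(w)$, and the second gives $f(z)=f(w')$.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{th:main}, $(2)\Rightarrow(3)$]
If some word satisfies $(H_x,\{x\})$, let $\F(H_x,\{x\})$ be the value of $f$ on that word. This is well defined by Proposition~\ref{pro:value}. Let $\F$ be $0$ on all other pairs, and put $\B=(X,\Sigma,\tau,\iota,\F)$.

For any word $w$, every term of the join defining $L_\omega(\B)(w)$ is $0$ or $f(w)$. The term $f(w)$ does occur: if $x$ has least level among the states visited infinitely often on $w$, then $w$ satisfies $(H_x,\{x\})$. Hence $L_\omega(\B)=f$.
\end{proof}

\begin{remark}\label{re:size}
The passage from an $l$-VBA $\A$ to $\B$ is effective if the operations and the order of $l$ are computable. The pair $(H_x,\{x\})$ is satisfied by some word exactly when there are a word $u$ leading from $\iota$ to $x$ and an $x$-loop $v$. Its weight is then $f(uv^\omega)$. For each meet $m$ of weights of $\A$, form the classical B\"uchi automaton whose initial states, transitions and final states are those of weight at least $m$. By \eqref{eq:buchi}, $f(uv^\omega)$ is the join of those $m$ for which this automaton accepts $uv^\omega$. All these tests are searches in finite graphs.

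The automaton $\B$ has $N^{N+1}$ states. If $\A$ has $n$ states and $d$ possible path weights, Appendix A gives $N\le2^{n^3d}$. For fixed $d$ this bound is doubly exponential in $n$, whereas Safra's construction needs $2^{O(n\log n)}$ states in the two-valued case. The theorem of \cite{LDL} asserts no bound on the size.
\end{remark}

\section{The verification of mv-$\omega$-regular properties}

We now derive the verification theorem \cite[Theorem 20]{LDL}, again with the definitions of that paper.

\begin{definition}
A finite \emph{multi-valued transition system} (mv-TS) is a tuple $TS=(S,Act,\eta,I,AP,L)$ with $S$, $Act$, $AP$ finite, $\eta:S\times Act\times S\to l$, $I:S\to l$ and $L:S\to2^{AP}$. An \emph{execution} is an infinite alternating sequence $\rho=s_0\alpha_1s_1\alpha_2\cdots$ of states and actions. Put
\[
\val(\rho)=I(s_0)\wedge\bigwedge_{i\ge0}\eta(s_i,\alpha_{i+1},s_{i+1}),\qquad
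\trace(\rho)=L(s_0)L(s_1)\cdots,
\]
and $Traces(TS)(w)=\bigvee\{\val(\rho)\mid\trace(\rho)=w\}$. For $P:(2^{AP})^\omega\to l$, we write $TS\models P$ if $Traces(TS)(w)\le P(w)$ for all $w$.
\end{definition}

A join lies below an element exactly when each of its terms does. Thus
\begin{equation}\label{eq:sat}
TS\models P\quad\text{iff}\quad\val(\rho)\le P(\trace(\rho))\text{ for every execution }\rho.
\end{equation}

\begin{definition}
Let $\B=(X,2^{AP},\tau,\iota,\F)$ be an $l$-VDRA. The \emph{product} $TS\otimes\B$ has states $S\times X$, actions $Act$, atomic propositions $2^X$ and labelling $L'(s,x)=\{H\subseteq X\mid x\in H\}$. Its weights are
\[
I'\big(s,\tau(\iota,L(s))\big)=I(s),\qquad
\eta'\big((s,x),\alpha,(s',\tau(x,L(s')))\big)=\eta(s,\alpha,s'),
\]
and $0$ elsewhere. The property $d(\B)$ is defined by
\[
d(\B)(A_0A_1\cdots)=\bigvee\{\F(H,K)\mid A_0A_1\cdots\models\lozenge\square\neg H\wedge\square\lozenge K\}.
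\]
Here the temporal formula says that $H\in A_i$ for finitely many $i$ and $K\in A_i$ for infinitely many $i$.
\end{definition}

By Theorem~\ref{th:main}, the next result applies to every mv-$\omega$-regular property.

\begin{theorem}\label{th:ver}
Let $TS$ be a finite mv-TS over $AP$, and let $P=L_\omega(\B)$ for an $l$-VDRA $\B$ over $2^{AP}$. The following are equivalent:

(1) $TS\models P$;

(2) $TS\otimes\B\models d(\B)$.
\end{theorem}

\begin{proof}
Lift an execution $\rho=s_0\alpha_1s_1\cdots$ of $TS$ to an execution $\rho'$ of the product by pairing $s_i$ with the state of $\B$ reached on $L(s_0)\cdots L(s_i)$. Then $\val(\rho')=\val(\rho)$, and every execution of the product that is not such a lift has value $0$. By the definition of $L'$, the trace of $\rho'$ satisfies $\lozenge\square\neg H\wedge\square\lozenge K$ exactly when $\trace(\rho)$ satisfies the pair $(H,K)$. Hence $d(\B)(\trace(\rho'))=P(\trace(\rho))$. Now apply \eqref{eq:sat} to both systems.
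\end{proof}

\begin{remark}
The proof in \cite{LDL} uses an equality between the degrees of corresponding traces of $TS$ and $TS\otimes\B$. That equality can fail, since distinct traces of $TS$ may give the same trace of the product, for instance when $\B$ has one state. Comparing single executions avoids this problem.
\end{remark}

For $m\ne0$, let $(TS\otimes\B)_m$ be the classical transition system that keeps the initial states and transitions of weight at least $m$. As usual, it satisfies a temporal formula if all its infinite executions from initial states do. Put
\[
\varphi_m=\bigvee_{\F(H,K)\ge m}(\lozenge\square\neg H\wedge\square\lozenge K).
\]

\begin{proposition}\label{pro:classical}
In the setting of Theorem~\ref{th:ver}, assume one of the following:

(a) $\B$ is the automaton constructed in Section 3, and $D$ is the finite set of nonzero meets of weights of $TS$;

(b) $l$ is finite and distributive, and $D$ is its set of join-irreducible elements.

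\noindent Then $TS\models P$ if and only if $(TS\otimes\B)_m\models\varphi_m$ for every $m\in D$.
\end{proposition}

\begin{proof}
In both cases each $\val(\rho)$ is a join of elements of $D$. So by \eqref{eq:sat}, $TS\models P$ holds exactly when $m\le\val(\rho)$ implies $m\le P(\trace(\rho))$, for all $m\in D$ and all $\rho$. The infinite executions of $(TS\otimes\B)_m$ from initial states are the lifts of the executions with $m\le\val(\rho)$. Finally, $m\le P(w)$ holds exactly when $w$ satisfies a pair of weight at least $m$. In case (a), this is because $P(w)$ is the weight of a pair that $w$ satisfies. In case (b), it is because a join-irreducible element below a finite join lies below one of its terms.
\end{proof}

Case (b) is the reduction used in \cite{LDL}. The pairs must be combined by disjunction, although Algorithm 4 of that paper prints a conjunction.

\section{An illustrative example}

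Let $l=\{0,\frac12,1\}$ with its natural order. Let the letters $a$, $b$, $c$ stand for a normal step, a delay and a failure. Put $f(w)=0$ if $w$ has infinitely many failures, $f(w)=\frac12$ if it has finitely many failures and infinitely many delays, and $f(w)=1$ otherwise.

Take $M=\{1,2,3\}$ with the operation $\min$, and set $h(a)=3$, $h(b)=2$, $h(c)=1$. The value $f(u_0u_1\cdots)$ depends only on $\liminf h(u_i)$, so $h$ recognizes $f$. Here $|Mt|=t$, so register $k$ is full when $x_k\le k$. The run on $baca$ is shown below, with the full registers underlined.
\[
\begin{array}{c|cccc|c}
\text{input read}&x_0&x_1&x_2&x_3&\text{level}\\ \hline
\varepsilon&3&3&3&\underline3&3\\
b&2&2&\underline2&\underline2&2\\
ba&2&2&3&\underline3&3\\
bac&1&\underline1&\underline1&\underline1&1\\
baca&1&3&3&\underline3&3
\end{array}
\]
After any letter $\sigma$, the level is $h(\sigma)$. Thus a pair $(H_x,\{x\})$ that is satisfied by some word receives weight $0$, $\frac12$ or $1$ according as $\lambda(x)$ is $1$, $2$ or $3$.

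\section{Conclusions}

We have proved from the definitions that B\"uchi automata and deterministic Rabin automata over a bounded lattice are equally expressive, and we have deduced the verification method of \cite{LDL} for $\omega$-regular properties. Apart from two standard translations, the determinization consists of Definition~\ref{de:reg} and Propositions~\ref{pro:loops} and~\ref{pro:value}.

Compared with \cite{LDL}, the determinization needs no cuts, no closure under joins and no appeal to McNaughton's theorem. Compared with the constructions based on trees or lists \cite{Saf,Pit,Fin}, it never compares, merges or reorders its components, and no infinite run has to be recovered from finite ones.

The algebraic proofs are nearer to ours. Boja\'nczyk's exposition \cite{Boj} shares our first step, and then uses Ramsey's theorem and Green's relations to reach a Boolean combination of deterministic B\"uchi automata. As Tsay and Vardi \cite{TV} have recently emphasized, the factorization supplied by Ramsey's theorem can also be obtained by a merging argument. Our proof needs no such factorization as an input. Le Sa\"ec, Pin and Weil \cite{LPW} rely on their theorem that every finite semigroup is a quotient of a finite one whose right stabilizers satisfy $s^2=s$ and $sts=st$. Proposition~\ref{pro:loops} takes the place of that theorem. It is easy because it concerns only the loops allowed by a single Rabin pair. The equality $Mc=Mt$ in its proof is an instance of Green's relation $\mathcal L$, but it comes from counting alone.

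In the construction of Bohn and L\"oding \cite{BL}, the components come from a priority assignment obtained by analysing the language, and a restart also resets all later components. Our registers are independent, and the transition function depends only on $h$. The language enters only when the pairs receive their weights.

The cost of the short proof is the size noted in Remark~\ref{re:size}. It would be interesting to know whether another restart rule gives a singly exponential automaton with an equally short proof.

\appendix

\section{The proof of Theorem~\ref{th:main}, $(1)\Rightarrow(2)$}

This is B\"uchi's construction \cite{Buc} with weights added. Let $f=L_\omega(\A)$. For $u\in\Sigma^*$, let $h(u)$ be the set of all $(p,a,g,q)$ such that some path labelled $u$ leads from $p$ to $q$, has weight $a$ and contains the state $g$, possibly as an endpoint. Since $a$ is a meet of values of $\delta$, there are finitely many such sets.

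We have $(p,a,g,q)\in h(uv)$ exactly when there are $(p,a_1,g_1,r)\in h(u)$ and $(r,a_2,g_2,q)\in h(v)$ with $a=a_1\wedge a_2$ and $g\in\{g_1,g_2\}$. So the product $h(u)h(v):=h(uv)$ is well defined, and $h$ is a morphism onto a finite monoid.

Suppose that $u_i,u'_i$ are nonempty and $h(u_i)=h(u'_i)$ for all $i$. Take a path $\rho$ labelled $u_0u_1\cdots$ and a state $g\in\Inf(\rho)$. Replace the segment labelled $u_i$ by one labelled $u'_i$ with the same endpoints and weight, chosen to contain $g$ if the old segment did. The new path has the same first state and weight as $\rho$, and it visits $g$ infinitely often. Hence every term of \eqref{eq:buchi} for $u_0u_1\cdots$ is also a term for $u'_0u'_1\cdots$. By symmetry, the two words have the same value. \hfill$\Box$

\section{The proof of Theorem~\ref{th:main}, $(3)\Rightarrow(1)$}

Let $\B=(X,\Sigma,\tau,\iota,\F)$ be an $l$-VDRA. Define an $l$-VBA $\A$ whose states are the elements $x\in X$ and the triples $(x,H,K)$ with $H,K\subseteq X$. Put $I(\iota)=1$, and put $F(x,H,K)=\F(H,K)$ when $x\in K$. For $y=\tau(x,\sigma)$, give weight $1$ to the $\sigma$-transition from $x$ to $y$. If $y\notin H$, also give weight $1$ to the $\sigma$-transitions from $x$ and from $(x,H,K)$ to $(y,H,K)$. All other weights are $0$.

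A path of weight $1$ from $\iota$ labelled $w$ follows the run of $\B$ on $w$, and may at some moment commit forever to one pair $(H,K)$. Such a path committing to $(H,K)$ exists exactly when the run visits $H$ finitely often. It visits some $(x,H,K)$ with $x\in K$ infinitely often exactly when the run visits $K$ infinitely often. So the nonzero terms of \eqref{eq:buchi} are precisely the nonzero weights of the pairs that $w$ satisfies, and $L_\omega(\A)=L_\omega(\B)$. \hfill$\Box$

\end{document}
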